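# Memorization Learns Long-tail Features as if Each Were Observed Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that memorizes rare features can combine them in ways that never occur in its training data. Zhou, Ma and Ge (2025) proved this for minimum-norm least squares on sparse long-tail data. With label noise, their analysis requires that no training sample contain two rare features, which restricts power-law frequencies to exponents $\alpha>2$. We remove this requirement and determine the error exactly to first order. For arbitrary frequencies under which $o(n)$ features are seen in $n$ samples, a feature seen $m$ times has mean squared error $(\sigma^2+o(1))/m$. This gives dimension-free formulas for the test and out-of-distribution losses, the minimax rate, and the exact constant for every $\alpha>1$. For $\alpha\le 1$ we show that the behavior changes: features seen once keep a bias governed by a Poisson law.

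## 1 Introduction

When data has a long tail, much of what a model must learn appears only a few times in training, so memorization can help generalization (Feldman, 2020). Zhou, Ma and Ge (2025) identified a further benefit, *composition*: after memorizing several rare features in separate samples, a model can predict well on a sample that contains all of them.

Their proof under label noise needs the rare features to stay apart during training. This fails for heavier tails. If the $j$-th feature has frequency of order $j^{-\alpha}$ with $1<\alpha<2$, polynomially many samples contain two rare features. An error in one feature then passes to the others, and an unregularized fit might amplify it. In this paper we show that the effect is of lower order for all $\alpha>1$, and we compute it for features seen once when $\alpha\le1$.

### 1.1 Our results

We use the model of Zhou et al. Feature $j$ is present in a sample independently with probability $p_j$ and has a random sign. Labels are linear with noise variance $\sigma^2$, and the estimator is the minimum $\ell_2$-norm least-squares solution. Our main parameter $\kappa$ is, up to constants, the expected number of distinct features seen divided by the number of samples.

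**Theorem 1 (Informal).** *Let the frequencies be arbitrary with $\kappa\to0$, and let the noise level and the bound on the coefficients be fixed. The test loss is $O(\kappa)$ in probability. For $\sigma>0$, no estimator has worst-case expected loss $o(\kappa)$. After a vanishing fraction of the seen features is excluded, every composition of $t$ features seen exactly once has out-of-distribution (OOD) loss $(1+o(1))\sigma^2t+O(\kappa)$.*

So with noisy labels, memorization is consistent whenever any estimator is uniformly consistent. The condition $\kappa\to0$ holds for every fixed summable frequency sequence. Our formal theorem also allows $\kappa$ to be a large constant, provided few features are seen twice. This covers Zipf's law.

The difficulty lies in a small set of badly determined features. A short projection argument handles all but an $O(\kappa)$ fraction of the seen features. But a matrix with entries $0,\pm1$ can have an exponentially large pseudoinverse, so a single remaining feature could dominate the test loss. We enclose each such feature in a cluster on which the estimator can be analyzed locally. We then show that the probability of a cluster decays faster than its noise amplification grows.

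### 1.2 Related Works

**Memorization and long-tail data.** The closest work is Zhou et al. (2025), and Section 3 compares our theorems with theirs. Sous and Winer (2026) study a random-feature model with sparse power-law activations and noiseless labels. For unit amplitudes they obtain the data exponent $1-1/\alpha$, caused by unseen coordinates. When each sample has a single feature, that exponent and its Gamma-function constant come from classical occupancy theory (Karlin, 1967; Hutter, 2021). Our contribution concerns the features that are seen, and how noise moves between them.

**Minimum-norm regression.** The benign overfitting results of Bartlett et al. (2020) and Hastie et al. (2022) assume uniform moment bounds on whitened features. These fail here, since whitened feature $j$ has fourth moment $1/p_j$. Huang et al. (2026) relate risk peaks to the zero pattern of a Gaussian design, in the proportional regime with a vanishing ridge penalty.

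**Sparse linear systems and leverage.** Our clusters adapt the stopping sets of erasure decoding (Di et al., 2002) to noisy estimation. Identifiable coordinates appear as frozen variables in work on sparse random matrices (Coja-Oghlan et al., 2019); we need their variance as well. Bounding the leverage of a fresh row by exchangeability is an idea used by Cohen et al. (2015) and Mourtada (2022). Lemma 7 upgrades it to high probability by the forward and reverse martingale method of Aden-Ali et al. (2023).

## 2 Preliminaries

**Notation.** For $z\in\mathbb R^d$ and $S\subseteq[d]$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. We write $e_j$ for the standard basis vectors and $A^\dagger$ for the pseudoinverse.

**Target model and data.** Fix $p_1,\dots,p_d\in(0,1]$. Under the distribution $\mathcal D$, coordinates are independent, and coordinate $j$ takes each of the values $\pm1$ with probability $p_j/2$ and is zero otherwise. The rows $x_1,\dots,x_n$ of $X$ are i.i.d. from $\mathcal D$, and
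$$y=X\beta^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n)\text{ independent of }X,\qquad \|\beta^*\|_\infty\le B,$$
with $\sigma\ge0$ and $B>0$. Let $N_j$ be the number of samples containing feature $j$, and let $\mathcal F=\{j:N_j\ge1\}$. A *singleton* is a feature with $N_j=1$. The main example is the power law
$$p_j=\min\{1,\,s\,j^{-\alpha}/Z_\alpha\},\qquad Z_\alpha=\sum_{j\le d}j^{-\alpha}.\tag{1}$$

**Choice of parameters.** With $\lambda_j=np_j$, define
$$\kappa=\frac{1+\sum_j\min\{1,\lambda_j\}}n,\qquad \eta=\frac{1+\sum_j\min\{1,\lambda_j^2\}}n,\qquad \zeta=\frac1n\sum_j\ln(1+\lambda_j^2).$$
Roughly, $n\kappa$ features are seen and $n\eta$ are seen at least twice. Both $\mathbb E|\mathcal F|$ and $\sum_jp_j$ are at most $n\kappa$. We need $\zeta$ only to control an event of exponentially small probability. The *missing mass* is $\mu=\sum_j\mu_j$, where $\mu_j=p_j(1-p_j)^{n-1}$.

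**Claim 1.** *We always have $1/n\le\eta\le\kappa$, $\ \kappa-\eta\le\mu\le\kappa$ and $\zeta\le\eta+2(\eta\sum_jp_j)^{1/2}$. As $n\to\infty$:*

1. *If $p_1,\dots,p_d$ are the first terms of a fixed summable sequence, then $\kappa,\eta,\zeta\to0$.*
2. *Under (1) with fixed $\alpha>1$, let $K=(ns/Z_\alpha)^{1/\alpha}$. If $K\to\infty$ and $K=o(\min\{n,d\})$, then $\kappa,\eta,\zeta=\Theta(K/n)$.*
3. *Under (1) with fixed $s$ and $0<\alpha\le1$, let $n=\lfloor d^\chi\rfloor$ for a fixed $\chi\in(0,1)$. Then $\kappa\le s+1$ and $\eta,\zeta\to0$. Also $\mu\to s(1-\chi)$ if $\alpha=1$, and $\mu\to s$ if $\alpha<1$.*

**Algorithm and loss.** The estimator is $\hat\beta=X^\dagger y$. Let $\Pi=X^\dagger X$, $b=(I-\Pi)\beta^*$ and $V_j=[(X^\top X)^\dagger]_{jj}$. The error of feature $j$ is
$$\mathrm{err}_j=\mathbb E_\xi(\hat\beta_j-\beta_j^*)^2=b_j^2+\sigma^2V_j.$$

**Performance measurements.** For $T\subseteq[d]$, obtain $\mathcal D_T$ from $\mathcal D$ by setting $p_j=1$ for $j\in T$. The set $T$ may depend on $X$. The OOD loss is
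$$\mathcal L_T=\mathbb E_\xi\,\mathbb E_{x\sim\mathcal D_T}\langle\hat\beta-\beta^*,x\rangle^2=\sum_{j\notin T}p_j\,\mathrm{err}_j+\sum_{j\in T}\mathrm{err}_j,$$
and the test loss is $\mathcal L=\mathcal L_\varnothing$.

Our benchmark is a learner that sees each occurrence of each feature alone, with its own noisy label, and averages these labels. Its error is $\mathrm{err}^\circ_j=\sigma^2/N_j$ for $j\in\mathcal F$ and $\mathrm{err}^\circ_j=(\beta_j^*)^2$ otherwise. We write $\mathcal L_T^\circ$ and $\mathcal L^\circ$ for its losses.

## 3 Memorization matches learning in isolation

We begin with a guarantee for individual features, from which the loss bounds follow.

**Theorem 2 (Recovery of $\beta^*$).** *For every $\Lambda\ge1$ there are constants $c_0,c,C>0$, depending only on $\Lambda$, with the following property. Suppose $\kappa\le\Lambda$ and $\eta\le c_0$. Then there is an event $\mathcal G$, determined by $X$, with $\mathbb P(\mathcal G)\ge1-Ce^{-cn}$, such that for every $j$ and every $m\ge1$ with $\mathbb P(N_j=m)>0$,*
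$$\mathbb E\left[\Big|\mathrm{err}_j-\frac{\sigma^2}m\Big|\,\mathbf 1_{\mathcal G}\;\Big|\;N_j=m\right]\le C\kappa\left(\frac{\sigma^2}m+B^2e^{-cm}\right).$$
*If also $\zeta\le c_0$, then $\mathcal G$ can be taken to be the whole probability space.*

Some restriction on $\eta$ is necessary. If $d=n$ and all $p_j=1$, then $X$ is invertible with probability $1-o(1)$ (Komlós, 1967). The squared distance from a column to any fixed hyperplane through the origin has mean one. Hence $V_j\ge1/2$ with probability at least $1/2-o(1)$, although $N_j=n$.

### 3.1 Vanishing missing mass

The next two theorems hold for all $\kappa\le\Lambda$. They identify the leading terms when $\kappa\to0$.

**Theorem 3 (Test loss).** *Under the conditions of Theorem 2,*
$$\mathbb E\left[\Big|\mathcal L-\sum_{j\notin\mathcal F}p_j(\beta_j^*)^2-\sigma^2\sum_{j\in\mathcal F}\frac{p_j}{N_j}\Big|\,\mathbf 1_{\mathcal G}\right]\le C(\sigma^2+B^2)\kappa\eta,$$
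*and $\mathbb E[\mathcal L\mathbf 1_{\mathcal G}]\le C(\sigma^2+B^2)\kappa$. Conversely, for all frequencies and every estimator $\tilde\beta$,*
$$\sup_{\|\beta^*\|_\infty\le B}\mathbb E\sum_jp_j(\tilde\beta_j-\beta_j^*)^2\ge\tfrac18\min\{\sigma^2,B^2\}\,(\kappa-1/n).$$

Theorem 4 of Zhou et al. bounds the loss from above by a similar expression, with an unspecified constant and a factor $\ln d$ on the rare features. It assumes $n(\sum_{j>k}p_j)^2<c$ for a threshold $k=o(n)$ with $np_k=\Theta(\ln^2d)$. Since $\kappa\le(k+1)/n+\sum_{j>k}p_j$, that assumption implies ours. For us it is enough that their tail mass be a small constant, instead of $O(n^{-1/2})$.

**Theorem 4 (OOD performance).** *Under the conditions of Theorem 2:*

1. *For every $\varepsilon\in(0,1]$ there is a set $\hat{\mathcal F}\subseteq\mathcal F$, determined by $X$, with $\mathbb P(j\notin\hat{\mathcal F}\mid N_j=m)\le2\kappa/\varepsilon$ for all $j$ and $m\ge1$, such that every $T\subseteq\hat{\mathcal F}$ satisfies*
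$$\sum_{j\in T}\frac{\sigma^2}{N_j}\le\mathcal L_T\le\mathcal L+(1+\varepsilon)\sum_{j\in T}\frac{\sigma^2}{N_j}.$$
2. *With no features excluded,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_{T\subseteq[d]}|\mathcal L_T-\mathcal L^\circ_T|\Big]\le C(\sigma^2+B^2)\,n\kappa^2.$$

Theorem 1 follows from Theorems 3 and 4 with $\varepsilon=\sqrt\kappa$.

Zhou et al. state their bounds with probability $0.99$, without averaging over $\xi$. Markov's inequality puts our upper bounds in that form for any $T$ chosen from $X$. For a bound over all $T$ at once, note that $\hat\beta_j-\beta_j^*\sim\mathcal N(-b_j,\sigma^2V_j)$ given $X$. A union bound over $\mathcal F$ then costs a factor $O(\ln(2+|\mathcal F|))$, in place of their $\ln d$.

**Corollary 5 (Power law).** *In the setting of Claim 1(2), $\mathbb E\mathcal L=O((\sigma^2+B^2)K/n)$. If $|\beta_j^*|=B$ for all $j$, then*
$$\mathbb E\mathcal L=(1+o(1))\,\frac{\Gamma(1-1/\alpha)}{\alpha}\Big[B^2+\sigma^2\big(\psi(1)-\psi(1/\alpha)\big)\Big]\frac Kn,$$
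*where $\psi=\Gamma'/\Gamma$. If $K^2/n\to0$, then $\mathbb E\max_T|\mathcal L_T-\mathcal L_T^\circ|=o(\sigma^2+B^2)$. If $K^2/n\to\infty$, then with probability $1-o(1)$ some sample contains two singletons.*

Since $K/n=\Theta(s(ns)^{-(1-1/\alpha)})$, the corollary removes the factor $(\ln d)^{2-2/\alpha}$ from the noiseless rate of Zhou et al., and gives the same rate under noise for all $\alpha>1$.

It also explains the role of $\alpha=2$. For fixed $s$, the two limits of $K^2/n$ correspond to $\alpha>2$ and $\alpha<2$. Two singletons in one sample have equal columns up to sign, so no estimator can separate their coefficients. Below $\alpha=2$, some features must therefore be excluded in Theorem 4(1). They do not affect the leading term of the test loss.

### 3.2 Constant missing mass

For $\alpha\le1$, a singleton shares its sample with other singletons with constant probability. Theorem 2 still applies by Claim 1(3), and the error can again be computed.

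**Theorem 6 (Features seen once).** *Suppose $\kappa\le\Lambda$ and $\eta,\zeta\le c_0$, and let $J\sim\mathrm{Poisson}(\mu)$. For every $j$ with $p_j<1$,*
$$\left|\mathbb E[\mathrm{err}_j\mid N_j=1]-\mathbb E\frac{\sigma^2+J^2(\beta_j^*)^2}{(1+J)^2}-\mathbb E\frac{\sum_l\mu_l(\beta_l^*)^2}{(2+J)^2}\right|\le C(\sigma^2+B^2)\eta.$$

If all $|\beta_l^*|=B$, the expected error of a singleton is thus
$$\sigma^2\,\mathbb E(1+J)^{-2}+B^2\Big(1-\frac{1-e^{-\mu}}\mu\Big)+O\big((\sigma^2+B^2)\eta\big).$$
For $\alpha>1$ this tends to $\sigma^2$. For $\alpha\le1$ it stays bounded away from zero even when $\sigma=0$. This is consistent with the larger errors that Zhou et al. observed in simulations at $\alpha=1$.

## 4 Proof idea

The variance of an identifiable coefficient is $\sigma^2$ divided by the squared distance from its column to the span of the other columns. That span has dimension at most about $\kappa n$ and is independent of the column. A column with $m$ nonzero entries therefore typically has squared distance $(1-O(\kappa))m$.

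Now suppose feature $j$ is unidentifiable or has variance above $2\sigma^2$. Then in *every* sample containing $j$, the remaining part must be hard to predict from the samples without $j$. Otherwise, subtracting the prediction from the label would estimate $\beta_j^*$ well. We grow a set $S$ from $j$ by adding neighboring non-singleton features that are badly determined once the samples meeting $S$ are deleted. Throughout, every sample that meets $S$ in exactly one feature stays hard.

When the growth stops, the error of $j$ is controlled by a small integer matrix. Each overlap between features of $S$ increases the bound by at most a constant factor. A sample that meets $S$ only once adds to a polynomial factor, but it is hard with probability bounded away from one. This penalty suppresses frequent features, so adding feature $l$ to $S$ has total weight $O(\lambda_l^2e^{-c\lambda_l}/n)$. These weights sum to $O(\eta)$, and the sum over all sets $S$ is a convergent geometric series.

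## 5 Conclusions

When $o(n)$ features are seen, minimum-norm least squares learns them, to first order, as well as if they never occurred together. With constant missing mass, the error of a singleton follows an explicit Poisson formula. The results are limited to linear targets and independent signed features, and we have not optimized $c_0$. Locating the value of $\eta$ at which the variance becomes unbounded, and allowing correlated features, remain open.

## A Omitted proofs

Throughout, $\kappa\le\Lambda$ and $\eta\le c_0$, so $n\ge1/c_0$. The positive constants $c,C$ depend only on $\Lambda$ and may change between lines. We decrease $c_0$ finitely many times, which does not affect them. The standard tools we use are stated in Appendix B.

### A.1 Proof overview

**Estimation cost.** For a matrix $A$ with $d$ columns, define
$$q_A(z)=\min\{\|w\|_2^2:A^\top w=z\},\qquad v_l(A)=q_A(e_l),$$
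with $\min\varnothing=\infty$. Let $N_l(A)$ be the number of nonzero entries in column $l$, and write $v_l=v_l(X)$. We use three facts.

* **(F1)** On the row space of $A$, $q_A(z)=z^\top(A^\top A)^\dagger z$ and $\sqrt{q_A}$ is a norm. Deleting rows cannot decrease $q_A$. If $A'$ contains the rows of $A$ and a further row $x$, then $q_{A'}(x-z)\le1+q_A(z)$.
* **(F2)** $1/v_l(A)$ is the squared distance from column $l$ to the span of the other columns. Indeed, $A^\top w=e_l$ says that $w$ is orthogonal to those columns and has inner product one with column $l$. In particular, $v_l\ge1/N_l$.
* **(F3)** $V_j=q_X(\Pi e_j)$. If $v_j<\infty$, then $\Pi e_j=e_j$, so $b_j=0$ and $V_j=v_j$.

Say that $A$ *resolves* $l$ if $v_l(A)\le2$. Let $g_A(x)$ be the restriction of $x$ to the features resolved by $A$, and put
$$W_A(x)=q_A(g_A(x))+\#\{l\in\operatorname{supp}x:v_l(A)>2\}.$$

**Subsamples.** A *subsample* is a matrix $A$ of $n'\in[n/2,n]$ i.i.d. rows from $\mathcal D$ in which a fixed set of columns is replaced by zero. For a subsample, sums over features omit these columns. Let $x$ be an independent row with the same law, and define
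$$\rho=\mathbb P_x(q_A(x)>1),\qquad\omega=\mathbb E_xW_A(x).$$
The event $q_A(x)>1$ implies $W_A(x)\ge1$, and the coordinates of $x$ are centered and uncorrelated. Hence
$$\rho\le\omega\le\sum_lp_l\min\{v_l(A),2\}\le2n\kappa.\tag{2}$$

**Lemma 7 (Structure of a subsample).** *Let $\gamma=e^{-2\Lambda}/8$. With probability at least $1-Ce^{-cn}$, a subsample has $\operatorname{rank}A\le(1-\gamma)n'$ and $\rho\le1-\gamma$.*

**Lemma 8 (Typical features).** *For a subsample $A$ and $m\ge1$, conditionally on $N_l(A)=m$,*
$$\mathbb E\min\{v_l(A),2\}\le\frac{1+C\kappa}m,\qquad\mathbb P(v_l(A)>2)\le Ce^{-cm}.$$

**Lemma 9 (Fresh samples).** *There is $\theta\in(0,1)$, depending only on $\Lambda$, such that for every subsample and every integer $0\le u\le n$,*
$$\sum_lp_l\,\mathbb E\big[\min\{v_l(A),2\};\,N_l(A)\ge1\big]\le C\eta,\qquad\mathbb E\rho^u\le C\theta^u,\qquad\mathbb E[\omega\rho^u]\le C\kappa\theta^u.$$

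**Sets of features.** Fix a feature $j$ with $N_j\ge1$ and a set $S\ni j$. Let $\deg_i$ be the number of features of $S$ in sample $i$, and define
$$R=R(S)=\{i:\deg_i\ge1\},\quad r=r(S)=|R|,\quad u=\#\{i:\deg_i=1\},\quad D=\prod_{i\in R}\deg_i.$$
Let $A_S$ be $X$ with the rows in $R$ deleted. Put $x_i^S=(x_i)_{[d]\setminus S}$ and $W_i=W_{A_S}(x_i^S)$. We call $S$

* *admissible* if it is connected under the relation of sharing a sample, and $N_l\ge2$ for all $l\in S\setminus\{j\}$;
* *blocked* if $q_{A_S}(x_i^S)>1$ for every $i$ with $\deg_i=1$;
* *closed* if every $l\notin S$ that appears in a sample of $R$ is a singleton or is resolved by $A_S$.

When $v_j>2$, start from $S=\{j\}$ and repeatedly add the smallest feature that violates closedness. This *growth process* ends at a closed set $S^*$.

**Lemma 10 (Growth).** *Every set visited by the growth process is admissible and blocked.*

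On a closed set, the estimator has a local description. We measure its error by $Y_j=1+V_j+b_j^2/B^2$.

**Lemma 11 (Closed sets).** *Let $S\ni j$ be closed. Let $\bar S$ consist of $S$ and the singletons appearing in $R$. Let $M$ have rows $(x_i)_{\bar S}$ for $i\in R$, and put $h=(M^\dagger)^\top e_j$ and $g_i=g_{A_S}(x_i^S)$. Then*
$$\Pi e_j=M^\dagger Me_j,\qquad\|h\|_2^2\le V_j\le\|h\|_2^2\Big(1+\sum_{i\in R}q_{A_S}(g_i)\Big),\qquad Y_j\le3rD\Big(1+\sum_{i\in R}W_i\Big).$$

For a fixed set $S$, the columns $X_S$ indexed by $S$ determine admissibility, $R$, $u$ and $D$. Condition on $X_S$ and suppose $r\le n/2$. Then $A_S$ is a subsample, and the vectors $x_i^S$, $i\in R$, are independent fresh rows for it. Given $A_S$, the set is blocked with probability $\rho^u$, and each $W_i\mathbf 1\{S\text{ blocked}\}$ has mean at most $\omega\rho^{(u-1)_+}$. Lemma 9 therefore gives
$$\mathbb E\Big[\Big(1+\sum_{i\in R}W_i\Big)\mathbf 1\{S\text{ blocked}\}\;\Big|\;X_S\Big]\le\mathbb E\rho^u+r\,\mathbb E[\omega\rho^{(u-1)_+}]\le Cr\theta^u.\tag{3}$$
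If $u\ge1$, the bound improves to $C\kappa r\theta^u$, because $\rho^u\le\omega\rho^{u-1}$. The next lemma sums these bounds over $S$.

**Lemma 12 (Counting).** *Let $\tau=\theta^{1/4}$. There is $\delta\in(0,1/4]$, depending only on $\Lambda$, such that*
$$\sum_{S\ni j,\ |S|\ge2}\mathbb E\big[r^2D\,\theta^u\tau^{-r};\ S\text{ admissible},\ r\le2\delta n\;\big|\;N_j=m\big]\le C\eta\tau^m.$$

**Lemma 13 (Large sets are rare).** *There is $\delta_1\in(0,\delta]$, depending only on $\Lambda$, such that the event*
$$\mathcal B_j=\{N_j\ge1,\ v_j>2,\ r(S^*)>\delta_1n\}$$
*satisfies $\mathbb P(\mathcal B_j\mid N_j=m)\le Ce^{-cn}$ for all $m\ge1$.*

### A.2 Proof of main results

**Proof of Theorem 2.** Let $\mathcal G=\bigcap_j\mathcal B_j^c$. By Lemma 13,
$$\mathbb P(\mathcal G^c)\le Ce^{-cn}\,\mathbb E|\mathcal F|\le C\Lambda ne^{-cn},$$
which has the required form after decreasing $c$. From now on, condition on $N_j=m$.

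*Resolved case.* The variable $\sigma^2(\min\{v_j,2\}-1/m)$ is nonnegative by (F2). On $\{v_j\le2\}$ it equals $|\mathrm{err}_j-\sigma^2/m|$ by (F3). By Lemma 8, its mean is at most $C\kappa\sigma^2/m$.

*Unresolved case.* We always have $|\mathrm{err}_j-\sigma^2/m|\le(\sigma^2+B^2)Y_j$. On $\{v_j>2\}\setminus\mathcal B_j$, the set $S^*$ is admissible, blocked and closed, and has $r\le\delta n$. We bound $Y_j$ by Lemma 11 and sum over the possible values of $S^*$. Then (3) and Lemma 12 give
$$\mathbb E\big[Y_j;\ v_j>2,\ |S^*|\ge2,\ \mathcal B_j^c\big]\le C\eta\tau^m.\tag{4}$$
For $S^*=\{j\}$ we have $r=u=m$ and $D=1$. The improved form of (3) bounds its contribution by $C\kappa m^2\theta^m\le C\kappa\tau^m$. Since $\eta\le\kappa$ and $\tau^m\le C/m$, the first assertion follows.

*Removing $\mathcal G$.* By Hadamard's inequality, every squared minor of $X$ is at most $\prod_l\max\{1,N_l\}$. Lemma 14 gives
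$$V_j=\sum_i(X^\dagger)_{ji}^2\le n^2\prod_{l\ne j}\max\{1,N_l\}.$$
The counts are independent, and
$$\mathbb E\max\{1,N_l\}^2\le1+\tfrac32\mathbb E[N_l(N_l-1)]\le(1+\lambda_l^2)^2.$$
Also $b_j^2\le B^2|\mathcal F|$, because $e_j-\Pi e_j$ is supported on $\mathcal F$ and has norm at most one. As $\mathbb E|\mathcal F|^2\le Cn^2$, we get $\mathbb EY_j^2\le Cn^4e^{2\zeta n}$.

By Cauchy–Schwarz, $\mathbb E[Y_j;\mathcal B_j]\le Cn^2e^{\zeta n-cn/2}$, with $c$ from Lemma 13. Take $c_0\le c/4$. If $\zeta\le c_0$, then, using $\eta\ge1/n$ and $m\le n$ and decreasing $c$,
$$\mathbb E[Y_j;\mathcal B_j]\le C\eta e^{-cm}.\tag{5}$$
Adding this term removes the indicator. ∎

**Proof of Theorem 3.** Unseen features have $\mathrm{err}_j=\mathrm{err}_j^\circ$. Averaging Theorem 2 over $m$ gives
$$\mathbb E\big[|\mathrm{err}_j-\mathrm{err}_j^\circ|\mathbf 1_{\mathcal G}\big]\le C(\sigma^2+B^2)\kappa\,\mathbb E[1/N_j;N_j\ge1].\tag{6}$$
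By (7) in Appendix B, $\sum_jp_j\mathbb E[1/N_j;N_j\ge1]\le2\eta$ and $\mathbb E\mathcal L^\circ\le B^2\kappa+2\sigma^2\eta$. Multiplying (6) by $p_j$ and summing proves both upper bounds.

The lower bound is Assouad's argument. Assume $\sigma>0$, and draw $\beta_j^*=\pm t_j$ with independent uniform signs, where $t_j^2=\min\{B^2,\sigma^2/(4\lambda_j)\}$. Two laws of the data that differ only in sign $j$ have Kullback–Leibler divergence $2\lambda_jt_j^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(a-t_j)^2+(a+t_j)^2\ge2t_j^2$ for all $a$, the average of $(\tilde\beta_j-\beta_j^*)^2$ is at least $t_j^2/2$. Finally, $p_jt_j^2\ge\frac14\min\{\sigma^2,B^2\}\min\{p_j,1/n\}$, and we sum over $j$. ∎

**Proof of Theorem 4.** Let $\hat{\mathcal F}=\{j\in\mathcal F:v_j\le(1+\varepsilon)/N_j\}$. The bounds on $\mathcal L_T$ follow from (F2) and (F3).

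Condition on $N_j=m$. Let $a$ be column $j$, let $P$ project onto the span of the other columns, and put $Z=a^\top Pa$. Then $v_j=1/(m-Z)$. By independence, $\mathbb EZ=(m/n)\mathbb E\operatorname{tr}P\le m\kappa$. If $j\notin\hat{\mathcal F}$, then $Z>m\varepsilon/(1+\varepsilon)$, and Markov's inequality proves item 1.

For item 2, use $\max_T|\mathcal L_T-\mathcal L_T^\circ|\le\sum_j|\mathrm{err}_j-\mathrm{err}_j^\circ|$, then (6) and $\mathbb E|\mathcal F|\le n\kappa$. ∎

**Proof of Corollary 5.** By Claim 1(2), Theorems 3 and 4 eventually hold without the indicator. They give the rate, the assertion for $K^2/n\to0$, and $\mathbb E\mathcal L=\mathbb E\mathcal L^\circ+O((\sigma^2+B^2)K^2/n^2)$.

Here $\lambda_j=\min\{n,(K/j)^\alpha\}$. When all $|\beta_j^*|=B$,
$$\frac nK\mathbb E\mathcal L^\circ=\int_0^{d/K}f_n(\lambda_{\lceil Kx\rceil})\,dx,\qquad f_n(\lambda)=\lambda\big(B^2\mathbb P(N=0)+\sigma^2\mathbb E[1/N;N\ge1]\big),$$
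where $N\sim\mathrm{Bin}(n,\lambda/n)$. By (7), the integrand is at most $(B^2+2\sigma^2)\min\{1,x^{-\alpha}\}$. Apply dominated convergence and the Poisson limit to the coefficients of $B^2$ and $\sigma^2$, and substitute $\lambda=x^{-\alpha}$. The result is
$$\frac1\alpha\int_0^\infty\lambda^{-1/\alpha}e^{-\lambda}\Big[B^2+\sigma^2\int_0^1\frac{e^{\lambda t}-1}t\,dt\Big]d\lambda=\frac{\Gamma(1-1/\alpha)}\alpha\Big[B^2+\sigma^2\int_0^1\frac{(1-t)^{1/\alpha-1}-1}t\,dt\Big].$$
The last integral is the standard representation of $\psi(1)-\psi(1/\alpha)$.

Each feature $j\in[K,2K]$ is independently a singleton with probability bounded below. So there are $\Omega(K)$ singletons with probability $1-o(1)$. Given the set of singletons, their samples are independent and uniform. These samples are all distinct with probability at most $\exp(-\Omega(K^2/n))$. ∎

**Proof of Theorem 6.** Condition on $N_j=1$, and let $i$ be the sample containing $j$. Put $A=A_{\{j\}}$ and $x=x_i^{\{j\}}$. Let $U$ be the set of other singletons in sample $i$, and define
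$$E^\star=\frac{\sigma^2+\big(|U|\beta_j^*-\sum_{l\in U}X_{ij}X_{il}\beta_l^*\big)^2}{(1+|U|)^2}\le\sigma^2+4B^2.$$
If $\{j\}$ is closed, the matrix $M$ of Lemma 11 is one row with $1+|U|$ nonzero entries. Thus $M^\dagger=M^\top/(1+|U|)$, and the lemma gives
$$0\le\mathrm{err}_j-E^\star\le\sigma^2q_A(g_A(x)).$$
If $\{j\}$ is not closed, then $x$ contains a feature $l$ with $N_l(A)\ge1$ and $v_l(A)>2$. Since $x$ is independent of $A$, the first bound of Lemma 9 yields
$$\mathbb E\,q_A(g_A(x))+\mathbb P(\{j\}\text{ is not closed})\le C\eta.$$
When $\{j\}$ is not closed, either $v_j\le2$ and $\mathrm{err}_j\le2\sigma^2$, or $v_j>2$ and $|S^*|\ge2$. The second case is covered by (4) and (5). Altogether, $\mathbb E|\mathrm{err}_j-E^\star|\le C(\sigma^2+B^2)\eta$.

Each $l\ne j$ lies in $U$ independently with probability $\mu_l\le1/n$, and the signs are independent and uniform. Therefore
$$\mathbb EE^\star=\mathbb E\frac{\sigma^2+|U|^2(\beta_j^*)^2}{(1+|U|)^2}+\sum_{l\ne j}\mu_l(\beta_l^*)^2\,\mathbb E\frac1{(2+|U\setminus\{l\}|)^2}.$$
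By Le Cam's inequality, $|U|$ and $|U\setminus\{l\}|$ are each within total variation distance $(\mu+2)/n$ of $J$. The omitted term $l=j$ is at most $B^2/n$. Since $\mu\le\Lambda$ and $1/n\le\eta$, the theorem follows. ∎

### A.3 Detailed proofs

**Proof of Lemma 7.** Take $c_0\le2^{-11}\gamma$ and let $H=\{l:\lambda_l>1/2\}$. Then $|H|\le4\eta n\le2^{-9}\gamma n$ and $\gamma n\ge2^{11}$. Call a row *plain* if it is supported on $H$. Features outside $H$ have $p_l\le1/2$ and total frequency at most $\kappa$. So a row is plain with probability at least $e^{-2\kappa}\ge8\gamma$.

Let $\ell=\lceil\gamma n\rceil$. The number of plain rows has mean at least $4\gamma n$, and $2\ell\le3\gamma n$. By the Chernoff bound, there are at least $2\ell$ plain rows with probability $1-e^{-cn}$. In that case
$$\operatorname{rank}A\le n'-2\ell+|H|\le(1-\gamma)n'.$$

Condition on which rows are plain. The first $2\ell$ of them, $z_1,\dots,z_{2\ell}$, are i.i.d. from the law $\nu$ of a row conditioned to be plain. Let $q_t$ be the cost function of the matrix with rows $z_1,\dots,z_t$, and put
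$$I_t=\mathbf 1\{q_{t-1}(z_t)>1\},\qquad\rho_t=\nu\{z:q_t(z)>1\}.$$

*Backward step.* If a row has cost $q$ with respect to the other rows, its leverage is $\min_a\{a^2+(1-a)^2q\}=q/(1+q)$, read as $1$ when $q=\infty$. Leverages sum to the rank. So at most $2|H|$ of $z_1,\dots,z_t$ have cost above one with respect to the rest.

Condition on the multiset $\{z_1,\dots,z_t\}$ and on $z_{t+1},\dots,z_{2\ell}$. This determines $I_{t+1},\dots,I_{2\ell}$ and leaves $z_t$ uniform in the multiset. For $t>\ell$, the conditional probability of $I_t=1$ is thus at most $2|H|/\ell\le2^{-8}$. Hence any $k$ specified indicators with $t>\ell$ all equal one with probability at most $2^{-8k}$. A union bound gives
$$\mathbb P\Big(\sum_{t=\ell+1}^{2\ell}I_t\ge\ell/4\Big)\le2^\ell\,2^{-2\ell}=2^{-\ell}.$$

*Forward step.* The variables $\rho_{t-1}-I_t$ are martingale differences in $[-1,1]$. By Azuma's inequality, their sum over $\ell<t\le2\ell$ exceeds $\ell/4$ with probability at most $e^{-\ell/32}$.

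Since $\rho_t$ is nonincreasing, outside these two events we have $\ell\rho_{2\ell}\le\sum_{t=\ell+1}^{2\ell}\rho_{t-1}\le\ell/2$. As $q_A\le q_{2\ell}$, this gives $1-\rho\ge8\gamma/2\ge\gamma$. ∎

**Proof of Lemma 8.** Let $a$ be column $l$ and let $P$ project onto the span of the other columns. The support $I$ of $a$ is a uniform $m$-subset of $[n']$, its signs are uniform, and $a$ is independent of $P$. With $Z=a^\top Pa$, (F2) gives $v_l(A)=1/(m-Z)$. Also $\mathbb E\operatorname{tr}P\le n\kappa\le2n'\kappa$. Lemma 7, applied with column $l$ zeroed, gives $\operatorname{tr}P\le(1-\gamma)n'$ except with probability $Ce^{-cn}$.

*First bound.* Given $P$, write
$$Z=\sum_{i\in I}P_{ii}+\sum_{i\ne i'}a_ia_{i'}P_{ii'}.$$
Its mean is $m\operatorname{tr}P/n'$, and the two sums are uncorrelated. The indicators of $i\in I$ are negatively correlated and $P_{ii}\ge0$, so the first sum has variance at most $(m/n')\sum_iP_{ii}^2$. The second has variance at most $2(m/n')\sum_{i\ne i'}P_{ii'}^2$. Hence $\operatorname{Var}(Z\mid P)\le3m\operatorname{tr}P/n'$. Chebyshev's inequality gives
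$$\mathbb P\big(Z>(1-\gamma/2)m\big)\le Ce^{-cn}+\frac{6\kappa m}{(\gamma m/2)^2}\le\frac{C\kappa}m,$$
where we used $\kappa/m\ge n^{-2}$. Now use $\mathbb EZ\le2\kappa m$ and take expectations in
$$\min\{v_l(A),2\}\le\frac1m+\frac{2Z}{\gamma m^2}+2\cdot\mathbf 1\{Z>(1-\gamma/2)m\}.$$

*Second bound.* Let $Q$ be the projection complementary to $P$, and fix $P$ with $\operatorname{tr}Q\ge\gamma n'$. By Hoeffding's inequality, $\sum_{i\in I}Q_{ii}\ge\gamma m/2$ except with probability $e^{-\gamma^2m/2}$. The submatrix $Q_{II}$ has operator norm at most one and squared Frobenius norm at most $m$. The Hanson–Wright inequality then gives $1/v_l(A)=a^\top Qa\ge\gamma m/4$, except with probability $2e^{-cm}$. For $m\ge2/\gamma$ this implies $v_l(A)\le2$. Smaller $m$ are covered by enlarging $C$. ∎

**Proof of Lemma 9.** Lemma 8 bounds the $l$-th term of the first sum by $Cp_l\mathbb E[1/N_l(A);N_l(A)\ge1]$. By (7), this is at most $C\min\{1,\lambda_l^2\}/n$, which proves the first bound. Together with (2) and (7), it gives
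$$\mathbb E\omega\le C\eta+2\sum_lp_l(1-p_l)^{n'}\le C\kappa.$$
Splitting according to whether $\rho\le1-\gamma$, we obtain from Lemma 7 and (2)
$$\mathbb E\rho^u\le(1-\gamma)^u+Ce^{-cn},\qquad\mathbb E[\omega\rho^u]\le C\kappa(1-\gamma)^u+Cn\kappa e^{-cn}.$$
Since $u\le n$, we may take $\theta=\max\{1-\gamma,e^{-c/2}\}$. ∎

**Proof of Lemma 10.** Each added feature shares a sample with the current set and is not a singleton, so admissibility is preserved.

If sample $i$ contains $j$, then $x_i-x_i^{\{j\}}=\pm e_j$. By (F1), $2<v_j\le1+q_{A_{\{j\}}}(x_i^{\{j\}})$. So $\{j\}$ is blocked.

Suppose $S$ is blocked and the next set is $S'=S\cup\{l\}$. Let sample $i$ contain exactly one feature of $S'$.

* If that feature is in $S$, then $x_i^{S'}=x_i^S$, and $q_{A_{S'}}(x_i^{S'})\ge q_{A_S}(x_i^S)>1$.
* If that feature is $l$, then $x_i$ is a row of $A_S$ outside $A_{S'}$, and $x_i-x_i^{S'}=\pm e_l$. By (F1), $2<v_l(A_S)\le1+q_{A_{S'}}(x_i^{S'})$.

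Thus $S'$ is blocked. ∎

**Proof of Lemma 11.** The columns in $\bar S$ vanish outside $R$, so $A_S$ resolves none of them. By closedness, $x_i=(x_i)_{\bar S}+g_i$ for $i\in R$, and $g_i$ lies in the row space of $A_S$. Put
$$z=M^\dagger Me_j=M^\top h=\sum_{i\in R}h_ix_i-\sum_{i\in R}h_ig_i.$$
Then $z$ lies in the row space of $X$. The vector $e_j-z$ is supported on $\bar S$ and lies in $\ker M$, so it lies in $\ker X$. Therefore $\Pi e_j=z$.

The displayed representation uses the rows in $R$ and the rows of $A_S$ separately. By (F3), (F1) and Cauchy–Schwarz,
$$V_j=q_X(z)\le\|h\|_2^2+q_{A_S}\Big(\sum_ih_ig_i\Big)\le\|h\|_2^2\Big(1+\sum_iq_{A_S}(g_i)\Big).$$
Conversely, restricting $X^\top w=z$ to the coordinates in $\bar S$ gives $M^\top w_R=z$. The minimum-norm solution of this equation is $h$, so $V_j\ge\|h\|_2^2$.

Expanding along singleton columns shows that every nonzero minor of $M$ is, up to sign, a possibly empty minor of its columns in $S$. By Hadamard's inequality applied to rows, its square is at most $D$. Lemma 14 gives $\|h\|_2^2\le rD$, and so $V_j\le rD(1+\sum_iW_i)$.

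Finally, $b_j=\langle e_j-z,\beta^*_{\bar S}\rangle$, so $b_j^2\le B^2|\bar S|$. Each feature of $\bar S\setminus S$ is counted in some $W_i$, and $|S|\le\sum_i\deg_i\le rD$. Hence $|\bar S|\le rD+\sum_iW_i$. Adding the three terms of $Y_j$ completes the proof. ∎

**Proof of Lemma 12.** Let $\varphi=2/\theta^2$ and $\delta=(1-\tau)/(8\varphi)$.

*Step 1: a product bound.* Put $N_S=\sum_{l\in S}N_l\ge r$ and $\Delta=N_S-r=\sum_{i\in R}(\deg_i-1)$. Then $D\le2^\Delta$ and $u\ge N_S-2\Delta$. Since $r^2\tau^{N_S}\le C$,
$$r^2D\theta^u\tau^{-r}\le r^2\tau^{4N_S-r}\varphi^\Delta\le C\,\tau^r\tau^{N_S}\varphi^\Delta.$$

*Step 2: ordering the set.* For distinct features $l_1,\dots,l_t\ne j$, let $R_k=R(\{j,l_1,\dots,l_k\})$. List the samples of $R_0$, then those of $R_1\setminus R_0$, and so on, with each block in increasing order.

If $S$ is admissible and $|S|=t+1$, we can order $S\setminus\{j\}$ and choose positions $1\le\pi_1\le\dots\le\pi_t$ so that $\pi_k\le|R_{k-1}|$ and $l_k$ appears in the $\pi_k$-th listed sample. To do so, scan the growing list and, at each sample, append its features from $S$ that have not yet been used. Connectivity ensures that the scan exhausts $S$.

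Let $\Delta_k$ be the number of samples of $R_{k-1}$ containing $l_k$. Then $\Delta=\sum_k\Delta_k$ and $r\ge\pi_t$. Define
$$\Phi_k=\tau^{N_{l_k}}\varphi^{\Delta_k}\,\mathbf 1\{\pi_k\le|R_{k-1}|\le2\delta n,\ \ l_k\text{ is in the }\pi_k\text{-th listed sample},\ \ N_{l_k}\ge2\}.$$
By Step 1, the sum in the lemma is at most
$$C\tau^m\sum_{t\ge1}\ \sum_{1\le\pi_1\le\dots\le\pi_t}\tau^{\pi_t}\sum_{l_1,\dots,l_t}\mathbb E\Big[\prod_{k=1}^t\Phi_k\;\Big|\;N_j=m\Big].$$

*Step 3: one column.* Condition on columns $j,l_1,\dots,l_{k-1}$, which determine $\Phi_1,\dots,\Phi_{k-1}$ and the listing of $R_{k-1}$. Write $p=p_{l_k}$. For $\Phi_k$ to be nonzero, $l_k$ must appear in one specified sample and in at least one other. Sum over the at most $n$ choices of that other sample. The expectation then factors over samples:

* Each of the two forced samples contributes at most $p\varphi$.
* Each remaining sample in $R_{k-1}$ contributes $1-p+p\tau\varphi\le e^{p\varphi}$. There are at most $2\delta n$ of them.
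* Each remaining sample outside $R_{k-1}$ contributes $1-p+p\tau\le e^{-(1-\tau)p}$. There are at least $n/2-1$ of them.

By the choice of $\delta$, the conditional mean of $\Phi_k$ is at most
$$f(l_k):=e\,\varphi^2\,\frac{\lambda_{l_k}^2}n\,e^{-(1-\tau)\lambda_{l_k}/4}.$$
This bound is deterministic, and $\sum_lf(l)\le C_1\eta$ for a constant $C_1$ depending only on $\Lambda$.

*Step 4: summation.* Integrating the columns in reverse order bounds the sum over $l_1,\dots,l_t$ by $(C_1\eta)^t$. Summing over the increments of $(\pi_k)$ gives $\sum_\pi\tau^{\pi_t}\le(1-\tau)^{-t}$. If $c_0\le(1-\tau)/(2C_1)$, the total is at most
$$C\tau^m\sum_{t\ge1}\Big(\frac{C_1\eta}{1-\tau}\Big)^t\le C\eta\tau^m.\qquad∎$$

**Proof of Lemma 13.** We first choose $\delta_1$. For a fixed set $R'$ of at most $n/2$ samples, delete these rows from $X$ and zero column $j$. The result $A$ is a subsample independent of column $j$. By Lemma 8,
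$$\mathbb P\big(\exists l:\ N_l(A)>\delta n,\ v_l(A)>2\big)\le Ce^{-c\delta n}\sum_l\mathbb P(N_l(A)\ge1)\le C\Lambda ne^{-c\delta n}.$$
Choose $\delta_1\le\delta$ with $\delta_1\ln(e/\delta_1)\le c\delta/2$. There are at most $(e/\delta_1)^{\delta_1n}$ sets $R'$ of size at most $\delta_1n$. So, outside an event $\mathcal E$ of conditional probability at most $C\Lambda ne^{-c\delta n/2}$, no such $R'$ admits such a feature $l$.

If $m>\delta_1n$, the lemma follows from the second bound of Lemma 8. Otherwise, on $\mathcal B_j\setminus\mathcal E$, let $S$ be the last set of the growth process with $r(S)\le\delta_1n$, and let $l$ be the next feature added. Since $v_l(A_S)>2$, taking $R'=R(S)$ shows that $N_l(A_S)\le\delta n$. Thus $S\cup\{l\}$ is admissible and blocked, and
$$\delta_1n<r(S\cup\{l\})=r(S)+N_l(A_S)\le2\delta n.$$
By (3) and Lemma 12, the expected number of admissible blocked sets with at least two features and with $r$ in this range is at most $C\tau^{\delta_1n}$. ∎

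## B Technical lemmas

**Lemma 14 (Berg, 1986; see also Ben-Israel, 1992).** *Let $M$ be a real matrix of rank $k\ge1$. Then $M^\dagger$ is a convex combination of the inverses of its nonsingular $k\times k$ submatrices $M_{IJ}$, each placed in positions $J\times I$ and padded with zeros. The weights are proportional to $\det(M_{IJ})^2$.*

*Consequently, if $M$ has integer entries, every entry of $M^\dagger$ is bounded in absolute value by the largest absolute minor of $M$, counting the empty minor as $1$.*

The consequence follows from Cramer's rule, since $|\det M_{IJ}|\ge1$.

For $N\sim\mathrm{Bin}(n',p)$ we also use
$$p\,\mathbb P(N=0)\le\min\{p,1/n'\},\qquad p\,\mathbb E[1/N;N\ge1]\le\min\{n'p^2,2/n'\}.\tag{7}$$
The first bound holds because $n'p(1-p)^{n'}\le\mathbb P(N=1)$. The second follows from $\mathbb P(N\ge1)\le n'p$, from $1/N\le2/(N+1)$, and from $\mathbb E[1/(N+1)]\le1/(n'p)$.

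**Proof of Claim 1.** The bounds $1/n\le\eta\le\kappa$ are immediate. We have $\mu_j\le\min\{p_j,1/n\}$ and $p_j-\mu_j\le\lambda_j^2/n$, which give $0\le\kappa-\mu\le\eta$. For $\zeta$, use $\ln(1+\lambda^2)\le\lambda^2$ when $\lambda\le1$ and $\ln(1+\lambda^2)\le1+2\sqrt\lambda$ when $\lambda>1$. Then apply Cauchy–Schwarz to the at most $n\eta$ terms with $\lambda_j>1$.

Item 1 follows by dominated convergence in $\sum_j\min\{p_j,1/n\}$.

For item 2, the terms $j\le K$ give the lower bounds. The upper bounds hold because $\min\{1,x^{-\alpha}\}$ and $\ln(1+x^{-2\alpha})$ are nonincreasing and integrable on $(0,\infty)$.

In item 3, $\sum_jp_j=s$ for large $d$. If $\alpha=1$, then $\lambda_j=K/j$ with $K=ns/Z_1$ and $Z_1\sim\ln d$. So $\eta=O(1/\ln d)$ and $\kappa=s\ln(d/K)/Z_1+o(1)\to s(1-\chi)$. If $\alpha<1$, fix $\varepsilon>0$. The features $j\le\varepsilon d$ have total frequency $O(\varepsilon^{1-\alpha})$, and the others have $\lambda_j=O_\varepsilon(n/d)\to0$. Letting $\varepsilon\to0$ gives $\eta\to0$ and $\kappa\to s$. The statements about $\zeta$ and $\mu$ follow from the general inequalities. ∎

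### B.1 Concentration inequalities

Besides the Chernoff and Azuma inequalities, we use the following results.

* **Hoeffding (1963).** The average of $m$ draws without replacement from a finite population in $[0,1]$ falls below the population mean by at least $t$ with probability at most $e^{-2mt^2}$.
* **Hanson–Wright (Rudelson and Vershynin, 2013).** If $a$ has independent uniform sign entries, then for an absolute constant $c>0$,
$$\mathbb P(|a^\top Qa-\operatorname{tr}Q|>t)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|_{\mathrm{op}}\}\big).$$
* **Le Cam (1960).** A sum of independent Bernoulli variables with means $\mu_l$ is within total variation distance $\sum_l\mu_l^2$ of $\mathrm{Poisson}(\sum_l\mu_l)$.
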